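# Convergence of Hypergradients in Bilevel Task Grouping

Claude

*Autonomous unpublished manuscript*

***Abstract*—Groups of related tasks can be learned through a bilevel problem whose lower level involves a sum of trace norms. Frecon, Salzo and Pontil replace the lower level by $Q$ steps of a smooth dual algorithm, and prove that the squared error is $O(1/Q)$ and that global minimizers converge. We show that, for the same algorithm and arbitrary data, the derivatives converge as well. Along vector fields tangent to a finite stratification of the set of groupings, the hypergradient error is uniformly $O(Q^{-1/6})$. No contraction or nondegeneracy assumption is needed. Hence limits of approximate stationary points are critical for the exact objective on their stratum. We also improve the squared error at each fixed grouping to $O(Q^{-1-\beta})$ with $\beta>0$. An accelerated smooth solver improves these two rates to $O(\log Q/Q)$ and $O(Q^{-2-\beta})$.**

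## I. Introduction

Trace norm regularization helps in multi-task learning when all the tasks share a subspace, and can hurt when they do not. Frecon, Salzo and Pontil [1] therefore distribute $T$ tasks among $L$ groups, described by weights $\theta=[\theta_1\cdots\theta_L]$, and estimate the regression matrix by

$$\hat W(\theta)=\operatorname*{argmin}_{W\in\mathbb R^{P\times T}}\ \frac12\|y-\mathbf XW\|^2+\frac\epsilon2\|W\|_F^2+\lambda\sum_{l=1}^L\|W\operatorname{diag}(\theta_l)\|_{\rm tr},\tag{1}$$

where $\mathbf X$ is the linear sampling operator and $\epsilon,\lambda>0$. The weights are chosen to minimize a validation error. Since $\hat W$ is nonsmooth, it is replaced, following [2], [3], by the $Q$-th iterate $W^{(Q)}$ of a smooth algorithm. The main result [1, Theorem II.1] is that $\|W^{(Q)}-\hat W\|^2=O(1/Q)$, and that the optimal values and global minimizers of the approximate problem converge.

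The approximate problem is nonconvex, however, and is solved by a gradient method. That theorem does not say whether its gradients (the *hypergradients*) or its stationary points are related to those of the exact problem. We address both questions.

**Related Work.** Derivatives of iterates converge for contractions, whether smooth [4], [5] or nonsmooth [6], [7]. They also converge for forward-backward splitting under partial smoothness and nondegeneracy assumptions [8]. These results rest on linear convergence, which fails for the algorithm of [1] (Section III). Schechtman [9], building on [10], describes limits of gradients of a definable family of functions through a stratification. That result is qualitative and does not cover sequences indexed by an iteration count.

For the iterates themselves, we use the equivalence between mirror descent and gradient descent on an unbounded function, due to Hirai and Sakabe [11]. In that setting Sakabe [12] obtains squared errors $O(1/Q)$, and $O(1/Q^2)$ with acceleration. Our geometric tool is the theory of Lipschitz stratifications [13]–[15], recently applied to subgradient descent in [16].

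**Contributions and Outline.** Theorem II.1 strengthens the guarantee of [1] for the same algorithm, with no assumption on the data.

1. At every $\theta$, the squared error decays faster than $1/Q$ by a power of $Q$.
2. The hypergradient converges at rate $Q^{-1/6}$, uniformly along vector fields that span the tangent spaces of a finite stratification. For averaged iterates the rate is $Q^{-5/12}$.
3. Limits of approximate stationary points are critical on their stratum.

Sections II-A to II-D prepare the proof, which is given in Section II-E. Section II-F treats an accelerated solver. Section III shows that item 1 cannot be made uniform in $\theta$, and that item 2 cannot be extended to all directions.

**Notations.** We write $a\lesssim b$ or $a=O(b)$ for a bound whose constant may depend on the data, the step-size $\gamma$, the initial point and, once it is chosen, a vector field. The constant never depends on $\theta$, on iteration counters, or on the parameters $t,\delta,\tau$. We write $O_\theta$ when dependence on $\theta$ is allowed, and $a\asymp b$ for $a\lesssim b\lesssim a$. The entrywise product is $\circ$, and $h[\cdot,\cdot]$, $h[\cdot,\cdot,\cdot]$ are divided differences. Standard facts on semialgebraic sets are taken from [17].

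## II. First-Order Convergence of the Bilevel Scheme

### A. Bilevel framework

Let $\Theta$ be the polytope of matrices in $[0,1]^{T\times L}$ whose rows sum to one. Let $\mathbb V=(\mathbb R^{P\times T})^L$, with the Frobenius norm. Write the objective in (1) as $f(W)+g(A_\theta W)$, where $f$ is its quadratic part, $A_\theta W=(W\operatorname{diag}(\theta_l))_l$ and $g(V)=\lambda\sum_l\|V_l\|_{\rm tr}$.

Let $\mathcal B\subset\mathbb V$ be the set of elements whose blocks have spectral norm at most $\lambda$. The Legendre function of [1], which has domain $\mathcal B$, and its conjugate are

$$\Phi(U)=-\sum_{l,i}\sqrt{\lambda^2-\sigma_i(U_l)^2},\qquad \Phi^*(V)=\lambda\sum_{l,i}\sqrt{1+\sigma_i(V_l)^2},$$

where the $\sigma_i$ are singular values. Let $C(W)=\frac12\|y^{\rm(val)}-\mathbf X^{\rm(val)}W\|^2$.

**Problem II.1** (Exact problem)**.** *Minimize $\mathcal U(\theta)=C(\hat W(\theta))$ over $\Theta$.*

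**Problem II.2** (Approximate problem)**.** *Minimize $\mathcal U^{(Q)}(\theta)=C(W^{(Q)}(\theta))$ over $\Theta$, where*

$$W^{(q)}=\nabla f^*(-A_\theta^*U^{(q)}),\qquad U^{(q+1)}=\nabla\Phi^*\big(\nabla\Phi(U^{(q)})+\gamma A_\theta W^{(q)}\big).\tag{2}$$

Throughout, $U^{(0)}\in\operatorname{int}\mathcal B$ and $0<\gamma\le\epsilon/\lambda$ are fixed. Since $\max_\Theta\|A_\theta\|=1$, this includes every constant step-size that [1] admits on all of $\Theta$.

We now change variables. Let $H=\mathbf X^*\mathbf X+\epsilon I$ and $b=H^{-1}\mathbf X^*y$. From here on, $\mathbb R^{P\times T}$ carries the inner product $\langle W,HW'\rangle_F$, and $\dagger$ denotes the corresponding adjoint. Thus $f=\frac12\|\cdot-b\|^2$ up to a constant.

Write $\theta=\omega\circ\omega$, where $\omega$ ranges over the set $\Omega$ of nonnegative matrices with rows of unit Euclidean norm. Put

$$A=\gamma A_\theta,\quad \psi=\Phi^*/\gamma,\quad V_0=\nabla\Phi(U^{(0)}),\quad \mathcal W(\omega,s)=b-A^\dagger\nabla\psi(V_0+As).$$

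Both $\nabla\psi$ and $\mathcal W$ are smooth, semialgebraic and, for $\omega\in\Omega$, bounded. With $w_q=W^{(q)}$ and $\hat w=\hat W$, the scheme (2) becomes

$$w_q=\mathcal W(\omega,s_q),\qquad s_{q+1}=s_q+w_q,\qquad s_0=0,\tag{3}$$

because $\nabla\Phi(U^{(q)})=V_0+As_q$. Let $A'[e]$ be the derivative of $A$ with respect to $\omega$ in direction $e$. With $V=V_0+As$, $D=\nabla^2\psi(V)$ and $B=A^\dagger DA$, we have

$$\partial_s\mathcal W=-B,\qquad \partial_\omega\mathcal W[e]=-A'[e]^\dagger\nabla\psi(V)-A^\dagger DA'[e]s.\tag{4}$$

### B. Curvature of the matrix function

Set $\|E\|_V^2=\langle E,\nabla^2\psi(V)E\rangle$ and $\|E\|_{V,\delta}^2=\|E\|_V^2+\delta\|E\|^2$. Parts (c) and (d) below are self-concordance bounds in the sense of [18] and [19], respectively. The small exponent in (d) drives the whole analysis.

**Lemma II.1.** *For all $V,E,E_1,E_2,E_3\in\mathbb V$ and $\delta>0$:*

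- *(a) $\|V\|_V\lesssim1$ and $\|E\|_V^2\le(\lambda/\gamma)\|E\|^2$;*
- *(b) $|\psi'''(V)[V,E_1,E_2]|\le3\|E_1\|_V\|E_2\|_V$;*
- *(c) $|\psi'''(V)[E_1,E_2,E_3]|\lesssim\|E_1\|\,\|E_2\|_V\|E_3\|_V$;*
- *(d) $|\psi'''(V)[E_1,E_2,E_3]|\lesssim\delta^{-1/6}\|E_1\|_{V,\delta}\|E_2\|_{V,\delta}\|E_3\|_{V,\delta}$;*
- *(e) if $V=V_0+As$, then $\|A'[e]s\|_V\lesssim\|e\|\,\|s\|^{1/2}$.*

*Proof.* Let $\tilde V$ be the block diagonal symmetric matrix with blocks $\left(\begin{smallmatrix}0&V_l\\V_l^\top&0\end{smallmatrix}\right)$, and let $x_i$ be its eigenvalues. Up to a constant, $\psi(V)=\frac\lambda{2\gamma}\operatorname{tr}(I+\tilde V^2)^{1/2}$. Put $\langle x\rangle=\sqrt{1+x^2}$, $h(x)=x/\langle x\rangle$, $h_{ij}=h[x_i,x_j]$ and $h_{ijk}=h[x_i,x_j,x_k]$. In an eigenbasis of $\tilde V$, the Daleckii–Krein formulas [20] give

$$\|E\|_V^2=\frac\lambda{2\gamma}\sum_{i,j}h_{ij}\tilde E_{ij}^2,\qquad \psi'''(V)[E_1,E_2,E_3]=\frac\lambda\gamma\sum_{i,j,k}h_{ijk}(\tilde E_1)_{ij}(\tilde E_2)_{jk}(\tilde E_3)_{ki}.$$

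Part (a) follows from $h'(x)=\langle x\rangle^{-3}$. Since $h[x,x']$ is the mean of $h'$ between $x$ and $x'$, and $|xh''(x)|\le3h'(x)$, the derivative of $t\mapsto h[tx,tx']$ at $t=1$ has modulus at most $3h[x,x']$. This gives (b). We also have

$$0<h[x,x']\le2/\langle x'\rangle,\tag{5}$$

because $\langle x'\rangle(h(x)-h(x'))=x-x'+h(x)(\langle x'\rangle-\langle x\rangle)$.

For (c) and (d), consider real numbers $x_1\le x_2\le x_3$. As $h$ is odd, we may assume $x_2\ge0$. Put $a_i=x_i+\langle x_i\rangle$, so that $x_i=(a_i-a_i^{-1})/2$ and $h(x_i)=1-2/(1+a_i^2)$. Let $\mathsf e_1,\mathsf e_2,\mathsf e_3$ be the elementary symmetric polynomials in the $a_i$. Substitution gives

$$h_{ij}=\frac{4a_ia_j(a_i+a_j)}{(1+a_ia_j)(1+a_i^2)(1+a_j^2)},\qquad h_{123}=\frac{8\mathsf e_3(\mathsf e_1-\mathsf e_2\mathsf e_3)}{\prod_i(1+a_i^2)\prod_{i<j}(1+a_ia_j)}.$$

Consequently

$$\frac{h_{123}^2}{h_{12}h_{13}h_{23}}=\frac{(\mathsf e_1-\mathsf e_2\mathsf e_3)^2}{\prod_{i<j}(a_i+a_j)(1+a_ia_j)}\le\frac{9\max(a_3^2,\ a_1^2a_2^4a_3^4)}{a_2^2a_3^3\max(1,\ a_1^2a_2a_3)}\le9a_2\le18\langle x_2\rangle.$$

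By (5), each of $h_{12},h_{13},h_{23}$ is at most $2/\langle x_2\rangle$. So $h_{123}^2$ is at most $36$ times the product of any two of them. Moreover $h_{23}\le h'(x_2)=\langle x_2\rangle^{-3}$, so

$$h_{123}^2\le18\,h_{12}h_{13}h_{23}^{2/3}\le18\,\delta^{-1/3}\prod_{i<j}(h_{ij}+\delta).$$

Now (c) and (d) follow from $\sum_{i,j,k}|M_{ij}M'_{jk}M''_{ki}|\le\|M\|_F\|M'\|_F\|M''\|_F$.

For (e), let $E$ be obtained from $V$ by keeping only column $i$ of block $l$. Then $\tilde E=\tilde Vuu^\top+uu^\top\tilde V$ for a coordinate vector $u$ with $\|\tilde Vu\|=\|E\|$. Writing $u$ in the eigenbasis and using (5), we get

$$\|E\|_V^2\lesssim\sum_{j,k}h_{jk}(x_j+x_k)^2u_j^2u_k^2\le8\sum_j|x_j|u_j^2\le8\|E\|.$$

Let $S_{il}\in\mathbb V$ have the $i$-th column of $s$ in that position and zeros elsewhere. Since $A'[e]s=2\gamma\sum_{i,l}\omega_{il}e_{il}S_{il}$, it suffices to show that $\theta_{il}\|S_{il}\|_V^2\lesssim\|S_{il}\|$. If $\theta_{il}\|S_{il}\|\le1$, this follows from (a). Otherwise we use $\gamma\theta_{il}S_{il}=E+O(1)$, which gives $\theta_{il}^2\|S_{il}\|_V^2\lesssim\|E\|+1\lesssim\theta_{il}\|S_{il}\|$. □

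By (a) and $\gamma\lambda\le\epsilon$, we have $0\preceq B\preceq I$. The singular value decomposition of $D^{1/2}A$ then gives, for $t>0$,

$$\|A^\dagger DE\|\le\|E\|_V,\qquad\|(I+tB)^{-1}A^\dagger DE\|\le t^{-1/2}\|E\|_V.\tag{6}$$

### C. Regularity of the lower-level iterates

Interpolate (3) by $s(t)=s_j+(t-j)w_j$ on $[j,j+1]$. Let $V(t),D(t),B(t)$ be the corresponding values of $V,D,B$. Write $\|\cdot\|_t$ and $\|\cdot\|_{t,\delta}$ for the local norms at $V(t)$. By (4),

$$w_{j+1}=(I-\bar B_j)w_j,\qquad\bar B_j=\int_j^{j+1}B(t)\,dt,\qquad\|w_j\|^2-\|w_{j+1}\|^2\ge\langle w_j,\bar B_jw_j\rangle.\tag{7}$$

For $t\ge1$, let $w^t$ be the solution of the strongly monotone equation $w=\mathcal W(\omega,tw)$. By the implicit function theorem it is smooth in $\omega$, and at $s=tw^t$,

$$(I+tB)\,\partial_\omega w^t=\partial_\omega\mathcal W.\tag{8}$$

The first bound in the next lemma is the known one [1], [12].

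**Lemma II.2.** *For $q,t\ge1$,*

$$\|w_q-\hat w\|^2\le\|w_q\|^2-\|\hat w\|^2\lesssim1/q,\qquad\|w^t-\hat w\|^2\lesssim1/t.$$

*There is $\beta\in(0,1]$, depending only on $P,T,L$, such that these quantities are $O_\theta(q^{-1-\beta})$ and $O_\theta(t^{-1-\beta})$. Moreover, $\hat w$ is a Lipschitz function of $\omega\in\Omega$.*

*Proof.* The function $F(s)=\psi(V_0+As)-\langle b-\hat w,s\rangle$ is convex, and its gradient $\hat w-\mathcal W(\omega,s)$ is $1$-Lipschitz. Optimality gives $b-\hat w=A_\theta^\dagger\hat U$, where $\hat U$ maximizes $\langle\cdot,A_\theta\hat w\rangle$ over $\mathcal B$. As $\Phi^*-g$ is bounded and $\nabla\Phi^*$ takes values in $\mathcal B$, it follows that

$$F(0)-\inf F\lesssim1,\qquad\langle\nabla F(s),\hat w\rangle\le0\quad\text{for all }s.$$

The second inequality gives $\Delta_q:=\|w_q\|^2-\|\hat w\|^2\ge\|w_q-\hat w\|^2$. It also gives $F(u+t\hat w)\le F(u)$ for all $u$ and $t\ge0$. By (7), $\Delta_q$ is nonincreasing.

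The standard inequality $F(s)\ge F(s')+\langle\nabla F(s'),s-s'\rangle+\frac12\|\nabla F(s)-\nabla F(s')\|^2$ yields

$$F(s_j)-F(s_{j+1})\ge\tfrac12\Delta_{j+1}+\tfrac12\|w_j-\hat w\|^2.\tag{9}$$

Put $u_j=s_j-j\hat w$, so that $u_{j+1}=u_j-\nabla F(s_j)$. For any $u$, convexity gives

$$F(s_j)-F(u)\le F(s_j)-F(u+j\hat w)\le\tfrac12\big(\|u_j-u\|^2-\|u_{j+1}-u\|^2+\|w_j-\hat w\|^2\big).$$

Combining this with (9) and summing, we get $F(s_q)-\inf F\le\pi(q)$, where

$$\pi(t)=\min_u\Big\{F(u)+\frac{\|u\|^2}{2t}\Big\}-\inf F\lesssim1.$$

Summing (9) over $q\le j<2q$ then gives $\Delta_{2q}\le2\pi(q)/q$. Similarly, $tw^t$ minimizes $F(s)+\|s-t\hat w\|^2/(2t)$. Comparison with $s=u+t\hat w$ gives $\|w^t-\hat w\|^2\le2\pi(t)/t$. This proves the uniform bounds.

The function $\pi$ tends to zero as $t\to\infty$. It is jointly semialgebraic in $(t,\theta,H,b,V_0,\lambda,\gamma)$. So, for each value of the parameters, its graph lies in the zero set of a nonzero polynomial of degree at most some $n=n(P,T,L)$. By Puiseux expansion, either $\pi$ eventually vanishes or $\pi(t)\sim ct^{-\beta'}$ with $c,\beta'>0$. In the latter case two monomials of the polynomial must have the same order, which forces $\beta'\ge1/n$. We take $\beta=1/n$.

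Finally, (4), (6), (8) and Lemma II.1(e) give $\|\partial_\omega w^t\|\lesssim1$. Any two points of $\Omega$ are joined in $\Omega$ by a path of length comparable to their distance, namely rowwise great-circle arcs. Hence the $w^t$ are uniformly Lipschitz on $\Omega$, and so is their limit. □

Next we estimate

$$\alpha_j=\big(\langle w_j,\bar B_jw_j\rangle+j^{-2}\big)^{1/2},\qquad d_j=\|w_{j+1}-w_j\|\qquad(j\ge1).$$

**Lemma II.3.** *We have $\alpha_q\lesssim q^{-7/8}$ and $\sum_{j\le q}jd_j\lesssim q^{7/12}$.*

*Proof.* By (7) and Lemma II.2,

$$\sum_{j\ge q}\alpha_j^2\lesssim q^{-1},\qquad\|s(t)/t-\hat w\|\lesssim t^{-1/2}\quad(t\ge1).\tag{10}$$

Since $x(1-x)^2\le x-x^2$ on $[0,1]$,

$$\langle w_{j+1},\bar B_jw_{j+1}\rangle\le\langle w_j,\bar B_jw_j\rangle-d_j^2.\tag{11}$$

By Lemma II.1(c) and Grönwall's inequality, $\|\cdot\|_t\asymp\|\cdot\|_{t'}$ when $|t-t'|\le2$. Hence $\|Aw_i\|_t\lesssim\alpha_j$ for $t\in[j,j+2]$ and $i\in\{j,j+1\}$. For such $t$ and $i$, (10) and Lemma II.1(a) give

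$$Aw_i=V(t)/t+Z,\qquad\|Z\|\lesssim j^{-1/2},\qquad\|Z\|_t+\|V(t)/t\|_t\lesssim\alpha_j.\tag{12}$$

Expand each argument of $\psi'''(V(t))[Aw_i,Aw_{j+1},Aw_{j+1}]$ in this way. By Lemma II.1(b), the terms containing $V(t)/t$ are $O(\alpha_j^2/j)$. By Lemma II.1(d) with $\delta=j\alpha_j^2$, the remaining term is $O(j^{-1/6}\alpha_j^{8/3})$. The second bound dominates, since $\alpha_j\ge1/j$.

Integrating in $t$ gives the same bound for $\langle w_{j+1},(\bar B_{j+1}-\bar B_j)w_{j+1}\rangle$. With (11), we obtain

$$\alpha_{j+1}^2\le\alpha_j^2-d_j^2+O(j^{-1/6}\alpha_j^{8/3}).$$

By concavity of $x^{2/3}$,

$$\alpha_{j+1}^{4/3}\le\alpha_j^{4/3}-\tfrac23\alpha_j^{-2/3}d_j^2+O(j^{-1/6}\alpha_j^2).$$

By (10), some $j_0\in[q/2,q]$ has $\alpha_{j_0}\lesssim1/q$. Summing from $j_0$ gives

$$\alpha_q^{4/3}+\sum_{j\ge q}\alpha_j^{-2/3}d_j^2\lesssim q^{-7/6},$$

which proves the first claim. Hölder's inequality and (10) give $\sum_{j=q}^{2q}\alpha_j^{2/3}\lesssim q^{1/3}$. By Cauchy–Schwarz, $\sum_{j=q}^{2q}d_j\lesssim q^{-5/12}$. Summing over dyadic blocks proves the second claim. □

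The next lemma takes the place of contraction. It is a discrete form of the coefficient-freezing argument for non-autonomous parabolic equations; see, e.g., [21].

**Lemma II.4.** *Let $m\ge4$, let $0\preceq B_j\preceq I$ for $0\le j\le m$, and let $N$ be a norm with dual norm $N^*$. Assume that*

$$N(u)^2\asymp\langle u,B_ju\rangle+\|u\|^2/m,\qquad N^*((B_{j+1}-B_j)u)\lesssim N(u)/m.\tag{13}$$

*Let $z_j=B_jr_j+p_j$ for $j\le m$, and $r_{j+1}=r_j-z_j+\varphi_j$ for $j<m$. Suppose that*

$$\|r_j\|\le R,\quad\|\varphi_j\|\le\eta,\quad N^*(p_j)\le\eta\sqrt m,\quad N^*(p_{j+1}-p_j)\le\eta/\sqrt m.$$

*Then $\|z_m\|\lesssim R/m+\eta\log m$, with a constant depending only on those in (13).*

*Proof.* Put $n_j=(B_j+I/m)^{-1}p_j$. Then

$$(B_{j+1}+I/m)(n_{j+1}-n_j)=p_{j+1}-p_j-(B_{j+1}-B_j)n_j.$$

By (13), $N(n_j)\lesssim\eta\sqrt m$ and $N(n_{j+1}-n_j)\lesssim\eta/\sqrt m$. Hence $\|n_j\|\lesssim m\eta$ and $\|n_{j+1}-n_j\|\lesssim\eta$. Also $z_j=B_j(r_j+n_j)+n_j/m$. Replacing $r_j$ by $r_j+n_j$, $\eta$ by $O(\eta)$ and $R$ by $R+O(m\eta)$, we may assume that $p_j=0$ and $R\ge m\eta$.

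Let $\mathcal E_j=\langle r_j,B_jr_j\rangle+R^2/m$. From $\langle r_j,B_jr_j\rangle\le\|r_j\|^2-\|r_{j+1}-\varphi_j\|^2$ we get $\sum_{j<m}\mathcal E_j\le4R^2$. Furthermore,

$$\langle r_{j+1},B_jr_{j+1}\rangle-\langle r_j,B_jr_j\rangle\le2\langle z_j,\varphi_j-z_j\rangle+\|\varphi_j-z_j\|^2\le\eta^2\le\mathcal E_j/m.$$

With (13), this gives $\mathcal E_{j+1}\le(1+O(1/m))\mathcal E_j$. Thus $\mathcal E_j\lesssim\mathcal E_i$ for $i\le j$. Averaging over $i$ gives $N(r_j)\lesssim R/\sqrt m$ for $j\ge m/2$.

Let $k=\lfloor m/2\rfloor$, let $u$ be a unit vector, and put $u_i=B_m(I-B_m)^{i-1}u$. Variation of constants gives

$$\langle z_m,u\rangle=\langle r_{m-k},u_{k+1}\rangle+\sum_{i=1}^k\big\langle\varphi_{m-i}+(B_m-B_{m-i})r_{m-i},\,u_i\big\rangle.$$

By the spectral theorem, $\|u_i\|\le1/i$ and $N(u_i)\lesssim i^{-3/2}$ for $i\le m$. Therefore

$$|\langle z_m,u\rangle|\lesssim\frac Rm+\sum_{i=1}^k\Big(\frac\eta i+\frac im\,\frac R{\sqrt m}\,i^{-3/2}\Big)\lesssim\frac Rm+\eta\log m.\qquad\square$$

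We apply this lemma on windows of length $m=\lfloor q^{3/4}\rfloor$, for $q$ large. Put $\delta=1/m$ and $J=[q-m,q+1]$. By (12), Lemma II.1(b,d) and Lemma II.3, for noninteger $t\in J$,

$$|\langle D'(t)E_1,E_2\rangle|\lesssim\big(q^{-1}+m^{1/6}q^{-7/8}\big)\|E_1\|_{t,\delta}\|E_2\|_{t,\delta}\lesssim m^{-1}\|E_1\|_{t,\delta}\|E_2\|_{t,\delta}.$$

By Grönwall's inequality, the norms $\|\cdot\|_{t,\delta}$, $t\in J$, are uniformly equivalent. Define $N(u)^2=\langle u,B(q)u\rangle+\|u\|^2/m$. On $J$ we then have $N(u)^2\asymp\|Au\|_{t,\delta}^2+\|u\|^2/m$, and

$$N^*(A^\dagger D(t)E)\lesssim\|E\|_t,\qquad N^*(A^\dagger D'(t)E)\lesssim\|E\|_{t,\delta}/m.\tag{14}$$

In particular, both sequences $B(j)$ and $\bar B_j$, for $q-m\le j\le q$, satisfy (13).

Let $\ell(t)=B(t)s(t)=A^\dagger D(t)(V(t)-V_0)$. On $(j,j+1)$,

$$\ell'(t)=A^\dagger D'(t)V(t)-A^\dagger D'(t)V_0+A^\dagger D(t)Aw_j.$$

Use Lemma II.1(b) for the first term, (14) for the others, and $\alpha_j\lesssim1/m$. This gives, on $J$,

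$$N^*(\ell(t))\lesssim1,\qquad N^*(\ell'(t))\lesssim1/m.\tag{15}$$

**Lemma II.5.** *We have $d_q\lesssim q^{-5/4}$.*

*Proof.* We may assume that $q$ is large. The vectors $r_j=jw_j-s_j$ satisfy $\|r_j\|\lesssim\sqrt j$ and $r_{j+1}=r_j-z_j$, where

$$z_j=(j+1)\bar B_jw_j=\bar B_jr_j+p_j,\qquad p_j=\bar B_js_{j+1}=\int_j^{j+1}\big(\ell(t)+(j+1-t)B(t)w_j\big)dt.$$

By (14) and (15), $N^*(p_j-\ell(j))\lesssim1/m$ on the window. So Lemma II.4 applies with $R\asymp\sqrt q$ and $\eta\asymp m^{-1/2}$. It gives $(q+1)d_q=\|z_q\|\lesssim q^{-1/4}$. □

### D. Stratification of the set of groupings

We use the following known result.

**Lemma II.6** (Lipschitz stratification [13]–[15])**.** *Let $\mathcal Z$ be a compact semialgebraic set, and let finitely many semialgebraic subsets of it be given. There is a finite partition of $\mathcal Z$ into semialgebraic $C^1$ submanifolds, called strata, such that:*

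- *each given subset is a union of strata;*
- *every vector tangent to a stratum at a point extends to a Lipschitz vector field on $\mathcal Z$ that is everywhere tangent to the strata.*

Compatible Lipschitz stratifications exist by [15]. By [14, Proposition 1.5], a Lipschitz tangent field defined on a compact set lying between two consecutive skeletons extends to such a field on $\mathcal Z$. The stated form follows by prescribing the given vector at the point and zero on all strata of lower dimension.

Let $R_0$ bound $\|\mathcal W\|$, and define

$$\Gamma=\big\{(\omega,\rho,\bar w,w):\ \omega\in\Omega,\ 0<\rho\le1,\ \|\bar w\|\le R_0,\ w=\mathcal W(\omega,\bar w/\rho^2)\big\}.$$

This one bounded semialgebraic set contains every point $\mathbf x_q=(\omega,q^{-1/2},s_q/q,w_q)$, $q\ge1$. Put $\mathbf x_\infty=(\omega,0,\hat w,\hat w)$. By Lemma II.2 and (10),

$$\|\mathbf x_q-\mathbf x_\infty\|\lesssim q^{-1/2},\qquad\|\mathbf x_{q+1}-\mathbf x_q\|\lesssim d_q+q^{-3/2}.\tag{16}$$

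Apply Lemma II.6 to the closure $\overline\Gamma$ and the subsets $\{\mathbf x_\infty:\theta\in\mathcal F\}$, where $\mathcal F$ runs over the relatively open faces of $\Theta$. Since $\hat w$ is Lipschitz in $\omega$, the projection onto $\omega$ restricts to an embedding on each stratum of these subsets. Also, $\omega\mapsto\omega\circ\omega$ is a diffeomorphism over each open face.

We thus obtain a finite partition of $\Theta$ into semialgebraic $C^1$ manifolds, the *strata of $\Theta$*. Each lies in one open face, and $\hat W$ is $C^1$ on each. The partition does not depend on $Q$.

Let $\mathcal T_\theta$ be the tangent space at $\theta$ of its stratum. For $v\in\mathcal T_\theta$, let $\partial_v\hat W(\theta)$ be the derivative along that stratum. Let $\Theta_{\rm reg}$ be the union of the strata of maximal dimension. It is relatively open, dense and of full measure in $\Theta$.

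Fix a Lipschitz tangent field $(e,\varrho,\bar k,k)$ on $\overline\Gamma$. Its value at $\mathbf x_\infty$ has the form $(e_\infty,0,K,K)$, where

$$v(\theta):=2\,\omega\circ e_\infty\in\mathcal T_\theta,\qquad K=\partial_{v(\theta)}\hat W(\theta).$$

We call the fields $v$ obtained in this way *admissible*.

Now let $\mathbf x=(\omega,\rho,\bar w,w)\in\Gamma$ satisfy $\|\mathbf x-\mathbf x_\infty\|\lesssim\rho$. Put $t=\rho^{-2}$, $s=t\bar w$ and $\tilde e=e_\infty-e$, with the field evaluated at $\mathbf x$. By Lipschitz continuity,

$$\|\tilde e\|+|\varrho|+\|\bar k-K\|+\|k-K\|\lesssim\rho.\tag{17}$$

Being tangent to a stratum, the field satisfies the linearization of the equation defining $\Gamma$:

$$k=\partial_\omega\mathcal W[e]-tB\bar k+2(\varrho/\rho)Bs.$$

With (4) and (17), this gives the key identity

$$\partial_\omega\mathcal W[e_\infty]=(I+tB)\bar k-A^\dagger D\zeta+O(\rho),\qquad\zeta=A'[\tilde e]s+2(\varrho/\rho)As.\tag{18}$$

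Since $As=V-V_0$ and $\|s\|\lesssim\rho^{-2}$, Lemma II.1(a,e) gives $\|\zeta\|_V\lesssim1$.

### E. Convergence guarantees

**Theorem II.1.** *Let the data be arbitrary, and let $W^{(Q)}$ be generated by (2), with $U^{(0)}\in\operatorname{int}\mathcal B$ and $0<\gamma\le\epsilon/\lambda$.*

*(i) Besides the uniform bound $O(1/Q)$, there is $\beta=\beta(P,T,L)>0$ such that, for every $\theta\in\Theta$,*

$$\|W^{(Q)}(\theta)-\hat W(\theta)\|^2=O_\theta(Q^{-1-\beta}).$$

*(ii) Every vector in any $\mathcal T_{\bar\theta}$ is the value at $\bar\theta$ of an admissible field. For every admissible field $v$, both $v$ and $\partial_v\hat W$ are continuous on $\Theta$, and*

$$\sup_{\theta\in\Theta}\Big(\|\partial_vW^{(Q)}(\theta)-\partial_v\hat W(\theta)\|+|\partial_v\mathcal U^{(Q)}(\theta)-\partial_v\mathcal U(\theta)|\Big)=O(Q^{-1/6}).\tag{19}$$

*In particular, $\|\nabla\mathcal U^{(Q)}-\nabla\mathcal U\|$ is at most a constant times $Q^{-1/6}$ on each compact subset of $\Theta_{\rm reg}$, gradients being taken in the affine hull of $\Theta$. For the averaged iterate $Q^{-1}\sum_{q<Q}W^{(q)}$, the rate is $Q^{-5/12}$.*

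*(iii) Let $\theta_Q\in\Theta$ be such that the distance from $-\nabla\mathcal U^{(Q)}(\theta_Q)$ to the normal cone of $\Theta$ at $\theta_Q$ tends to zero. Then every cluster point $\bar\theta$ is a critical point of the restriction of $\mathcal U$ to its stratum. In particular, $\mathcal U(\bar\theta)$ lies in a fixed finite set, and $\nabla\mathcal U(\bar\theta)=0$ if $\bar\theta\in\Theta_{\rm reg}$.*

*Proof.* Part (i) is contained in Lemma II.2. The extension and continuity claims in (ii) follow from the construction in Section II-D.

*The linearized recursion.* Fix an admissible field. A dot denotes the derivative in $\omega$ along $e_\infty$, so that $\dot w_q=\partial_vW^{(q)}$. A subscript $q$ on the field or on $\zeta$ denotes evaluation at $\mathbf x_q$. Put

$$r_q=\dot s_q-q\bar k_q,\qquad p_q=A^\dagger D(q)\zeta_q,\qquad z_q=B(q)r_q+p_q.$$

Differentiating (3) and using (18), we get

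$$\dot w_q=\bar k_q-z_q+O(q^{-1/2}).\tag{20}$$

Hence $r_{q+1}=r_q-z_q+\varphi_q$, where $\varphi_q=-(q+1)(\bar k_{q+1}-\bar k_q)+O(q^{-1/2})$. By (16), $\|\varphi_q\|\lesssim qd_q+q^{-1/2}$. Lemmas II.3 and II.5 then give

$$\sum_{j\le q}\|\varphi_j\|\lesssim q^{7/12},\qquad\|\varphi_q\|\lesssim q^{-1/4}.\tag{21}$$

*The averaged iterate.* Let $E=Ar_q+\zeta_q$, so that $z_q=A^\dagger D(q)E$. By (6),

$$\|r_q-z_q\|^2\le\|r_q\|^2-2\langle E-\zeta_q,D(q)E\rangle+\|E\|_q^2\le\|r_q\|^2+\|\zeta_q\|_q^2.$$

Thus $\|r_{q+1}\|\le(\|r_q\|^2+c)^{1/2}+\|\varphi_q\|$ for a constant $c$. As $r_1=O(1)$, induction gives

$$\|r_q\|\le(\|r_1\|^2+cq)^{1/2}+\sum_{j<q}\|\varphi_j\|\lesssim q^{7/12}.\tag{22}$$

With (17), this yields $\|\dot s_q/q-K\|\lesssim q^{-5/12}$.

*The last iterate.* We may assume that $q$ is large, and we work on the window $J$. Define $G(t)e=A^\dagger D(t)A'[e]s(t)$, so that

$$p_j=G(j)\tilde e_j+2\sqrt j\,\varrho_j\,\ell(j).$$

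Let $e$ be a unit vector and $t\in(j,j+1)\subset J$. By Lemma II.1(e) and (10),

$$\|A'[e]s(t)\|_t\lesssim q^{1/2},\qquad\|A'[e]s(t)\|_{t,\delta}\lesssim q^{5/8},\qquad\|A'[e]w_j\|_t\lesssim q^{-1/2}.$$

For the last bound, write $w_j=s(t)/t+O(q^{-1/2})$. By (14), it follows that $N^*(G(t)e)\lesssim q^{1/2}$ and $N^*(G'(t)e)\lesssim q^{-1/8}$.

On the window, $\tilde e_j$ and $\varrho_j$ are $O(q^{-1/2})$. By (16) and Lemma II.5, their increments are $O(q^{-5/4})$. Together with (15), this gives

$$N^*(p_j)\lesssim1,\qquad N^*(p_{j+1}-p_j)\lesssim q^{-5/8}.$$

In view of (21) and (22), Lemma II.4 applies with $R\asymp q^{7/12}$ and $\eta\asymp q^{-1/4}$. It gives

$$\|z_q\|\lesssim q^{7/12-3/4}+q^{-1/4}\log q\lesssim q^{-1/6}.$$

By (17) and (20), $\|\dot w_q-K\|\lesssim q^{-1/6}$, uniformly in $\theta$. The bounds for the upper-level objective follow by the chain rule.

Admissible fields that form a basis of $\mathcal T_{\bar\theta}$ at $\bar\theta$ remain a uniformly conditioned basis at nearby points of the same stratum. A finite cover gives the claim on compact subsets of $\Theta_{\rm reg}$. This proves (ii).

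*Stationary points.* Let $v$ be admissible. The vector $v(\theta_Q)$ is tangent to the open face containing $\theta_Q$, so it is orthogonal to the normal cone there. Hence $\partial_v\mathcal U^{(Q)}(\theta_Q)\to0$. By (19) and the continuity of $\partial_v\mathcal U$, we get $\partial_v\mathcal U(\bar\theta)=0$. Since $v(\bar\theta)\in\mathcal T_{\bar\theta}$ is arbitrary, $\bar\theta$ is critical on its stratum. A semialgebraic $C^1$ function on a semialgebraic manifold has finitely many critical values, which completes (iii). □

### F. Extension to an accelerated solver

Identity (18) also gives faster rates if the solver may be changed. We combine Nesterov's smoothing [22] with the primal-dual method of Chambolle and Pock [23]. Given $Q\ge2$, set

$$\tau=\min\{1,\,84\log Q/Q\},\qquad\sigma=\epsilon/(4\tau),\qquad\nu=\sigma\tau^2/\gamma.$$

Starting from $(W,U)=(0,U^{(0)})$, perform $Q$ times the update

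$$W^+=\frac{W+\tau(b-A_\theta^\dagger U)}{1+\tau},\qquad U^+=\operatorname{prox}_{\nu\Phi}\big(U+\nu V_0+\sigma A_\theta(2W^+-W)\big),\tag{23}$$

and call the output $W^{(Q)}_{\rm acc}$. Here $\operatorname{prox}_{\nu\Phi}=I-\nu(\nabla\Phi^*+\nu I)^{-1}$ is the Euclidean proximity operator. It is smooth and acts on singular values. A step requires the same linear solves as (2), one singular value decomposition per group, and one scalar equation per singular value.

**Theorem II.2.** *For every admissible field $v$,*

$$\sup_{\theta\in\Theta}\Big(\|W^{(Q)}_{\rm acc}-\hat W\|+\|\partial_vW^{(Q)}_{\rm acc}-\partial_v\hat W\|\Big)=O\Big(\frac{\log Q}Q\Big).$$

*Moreover, $\|W^{(Q)}_{\rm acc}(\theta)-\hat W(\theta)\|^2=O_\theta(Q^{-2-\beta})$ for every $\theta$. Theorem II.1(iii) holds with $C\circ W^{(Q)}_{\rm acc}$ in place of $\mathcal U^{(Q)}$.*

*Proof.* We may assume that $\tau<1$. Write $Y=(W,U)$. As in [24], the update (23) is the proximal point step $\mathcal M(Y-Y^+)\in\mathcal SY^+$, where

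$$\mathcal MY=\big(W/\tau-A_\theta^\dagger U,\ U/\sigma-A_\theta W\big),\qquad\mathcal SY=\Big(W-b+A_\theta^\dagger U,\ \frac{\tau^2}\gamma(\partial\Phi(U)-V_0)-A_\theta W\Big).$$

Since $\|A_\theta W\|^2\le\|W\|^2/\epsilon$, the form $\tau\langle Y,\mathcal MY\rangle$ lies between $\frac12$ and $\frac32$ times $\|W\|^2+4\tau^2\|U\|^2/\epsilon$. The function $\Phi$ is $1/\lambda$-strongly convex by Lemma II.1(a), and $\gamma\lambda\le\epsilon$. Hence $\mathcal S-\frac\tau6\mathcal M$ is monotone.

The update is therefore a contraction in the $\mathcal M$-norm, with factor $\kappa=(1+\tau/6)^{-1}\le e^{-\tau/7}$. Its fixed point $Y_*$ has first component $w^t$ with $t=\tau^{-2}$.

In the original norm, $\|Y_q-Y_*\|\lesssim\tau^{-1}\kappa^q$, and any product of $n$ Jacobians of the update with respect to $Y$ is $O(\tau^{-1}\kappa^n)$. The iterates are bounded. As $\psi'''$ is bounded, the first and second derivatives of $\operatorname{prox}_{\nu\Phi}$ are $O(1)$ and $O(\nu^{-2})$. So on bounded sets the first and second derivatives of the update in $(\omega,Y)$ are $O(\tau^{-1})$ and $O(\tau^{-4})$.

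Differentiating the fixed point equation gives $\|\dot Y_*\|\lesssim\tau^{-3}$. Differentiating the recursion gives

$$\dot Y_{q+1}-\dot Y_*=\partial_YY^+(Y_q)\,(\dot Y_q-\dot Y_*)+O(\tau^{-8}\kappa^q).$$

Consequently

$$\|Y_Q-Y_*\|+\|\dot Y_Q-\dot Y_*\|\lesssim Q\tau^{-9}\kappa^Q\le Q^{-2}.$$

Both bounds on $W^{(Q)}_{\rm acc}-\hat W$ now follow from Lemma II.2. That lemma also shows that (18) applies at the point $(\omega,\tau,w^t,w^t)\in\Gamma$. With (8), it gives

$$(I+tB)(\dot w^t-\bar k)=-A^\dagger D\zeta+O(\tau).$$

By (6) and (17), $\|\dot w^t-K\|\lesssim\tau$. This proves the derivative bound. The proof of (iii) is unchanged. □

## III. Limiting Examples

Take $P=T=1$, $L=2$, $H=\lambda=1$ and $U^{(0)}=0$. The penalty equals $|w|$ for every $\theta\in\Theta$, so $\hat w$ is constant. The iteration is

$$w_q=b-\theta_1h(\gamma\theta_1s_q)-\theta_2h(\gamma\theta_2s_q).$$

### A. Pointwise vs. uniform rates

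Let $b=1$, so that $\hat w=0$. By (10), $s_q\le c\sqrt q$ uniformly in $\theta$. Choosing $\theta_2=q^{-1/2}$ gives

$$w_q\ge q^{-1/2}\big(1-h(\gamma c)\big).$$

Hence $\sup_\Theta\|W^{(Q)}-\hat W\|^2\asymp1/Q$. The constant in Theorem II.1(i) must depend on $\theta$, and a better uniform rate requires a different solver.

At $\theta=(1,0)$ we have $s_{q+1}-s_q\sim(2\gamma^2s_q^2)^{-1}$, so $w_q\asymp q^{-2/3}$. Thus (2) need not converge linearly even at a fixed $\theta$.

### B. Tangential vs. transversal directions

Let $b=2$, so that $\hat w=1$ and $q\le s_q\le2q$. Differentiating at $\theta=(1,0)$ in the feasible direction $(-1,1)$ gives

$$\dot w_q=h(\gamma s_q)+\gamma h'(\gamma s_q)(s_q-\dot s_q).$$

Then $\dot s_{q+1}=(1-\gamma h'(\gamma s_q))\dot s_q+O(1)$, so $\dot s_q=O(q)$. Since $h'(\gamma s_q)=O(q^{-3})$, we get $\dot w_q\to1$, whereas the true derivative is $0$. The restriction on directions in Theorem II.1(ii) therefore cannot be removed, even when $\hat W$ is constant.

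## IV. Conclusion

The approximation scheme of [1] is consistent to first order, at a rate whose exponent depends neither on the data nor on the dimensions. Its guarantees therefore extend from global minimizers to approximate stationary points, which are what a gradient method computes. The proof combines a self-concordance bound for the smoothed trace norm with a Lipschitz stratification of one set containing all the iterates.

Some questions remain open. We do not know whether the exponent $1/6$ is optimal. The exponent $\beta$ and the constants coming from the stratification are not explicit. Finally, on lower-dimensional strata we prove criticality along the stratum, which is weaker than Clarke stationarity.
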